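# A Sharp 1−1/e Threshold for Online Network Selection with Congestion and Metric Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mobile users must choose among congested networks before their future coverage is known, and changing networks has a cost. Earlier work motivated distributed selection by the computational hardness of centralized allocation, leaving open whether a sufficiently powerful controller could do better. We study this question for worst-case network availabilities revealed online, metric switching costs, and zero switching time. We ask for expected welfare of at least $\alpha$ times the throughput of any clairvoyant plan, minus $K$ times the cost of its handovers and one extra handover. Let $S$ be the total number of users, networks, and time slots. For every fixed $\alpha>1-1/e$, we construct systems in which every randomized controller, even with unlimited computation, needs $K\ge S^{\Omega(1/\log\log S)}$. These systems have switching costs in $\{0,1\}$ and correlated availabilities built from Reed–Muller codes. For every fixed $\alpha<1-1/e$, we give an efficient distributed algorithm with $K=O(\log^3 S)$. Thus $1-1/e$ is the exact threshold for polylogarithmic overhead, with or without central control. The lower bound also applies to chasing coverage objectives under partition constraints.

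## I. Introduction

A mobile device is often within reach of several cellular and Wi-Fi networks, and this set changes as its owner moves. Two effects make the choice difficult. The first is *network congestion*: users who crowd onto one network leave capacity unused elsewhere. The second is the *switching cost*: correcting a poor assignment consumes energy and interrupts service. A good policy must spread the users out and keep the assignment useful over time.

Aryafar *et al.* in [2] studied the convergence of selfish network selection under congestion. Cheung *et al.* in [1] added mobility and switching penalties. They showed that the resulting Bayesian game has a potential, and motivated their distributed algorithm by the NP-hardness of centralized allocation. Their strategies select a route as a function of the user's entire trajectory, and they left online selection for future work.

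The welfare in [1] is a coverage function minus a switching cost. For static coverage, Feige in [4] and Khot *et al.* in [5] established computational barriers at $1-1/e$, and Gairing in [3] attained this ratio through equilibria. For changing inputs, Bhattacharya *et al.* in [6] obtained logarithmic *competitive recourse* for packing-covering problems with slightly relaxed constraints. This measure compares an algorithm's changes with those of a clairvoyant solution.

The closest work is that of Buchbinder *et al.* in [7]. They maintain a $(1-1/e-\varepsilon)$ fraction of given targets for changing submodular objectives, with logarithmic competitive recourse, under cardinality or partition constraints. They also prove a logarithmic lower bound on recourse. The optimality of their ratio, however, rests on limits on computation or oracle queries. Such limits can matter: Dütting *et al.* in [8] attain $3/4$ for coverage under insertions, using constant recourse and unlimited computation. Abdi *et al.* in [9] prove an unconditional $1-1/e$ barrier for the secretary problem, where decisions cannot be revised.

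In this paper, we prove an unconditional barrier for a controller that may revise every decision after seeing the current slot. Under metric switching costs and zero switching time, our contributions are the following.

- *Limit of centralized control*: Exceeding $1-1/e$ by any constant requires a worst-case switching overhead of $S^{\Omega(1/\log\log S)}$. This is our main result. It needs no complexity assumption, but it uses non-uniform switching costs and correlated availabilities.
- *Matching distributed algorithm*: Users who respond to aggregate congestion statistics attain $1-1/e-\varepsilon$ with overhead $O(\varepsilon^{-1}\log^3S)$. Unlike [7], the algorithm handles general metric costs and needs no throughput targets, at the price of a larger overhead.
- *Consequence for submodular chasing*: Under partition constraints, unlimited computation cannot improve the ratio of [7] while retaining polylogarithmic competitive recourse.

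Section II defines the model. Sections III and IV treat centralized and distributed selection. Section V compares their guarantees, and Section VI concludes. The proofs appear in the Appendix.

## II. System Model

We use an online version of the model of [1].

### A. Network Setting

Let $\mathcal N=\{0,1,\dots,N\}$ be the set of networks, where $0$ denotes idleness. Network $n$ has capacity $\mu[n,t]\ge0$ in slot $t\in\{1,\dots,T\}$, with $\mu[0,t]=0$. Switching from $n$ to $n'$ costs $c[n,n']\ge0$. The largest switching cost is $c_{\max}>0$.

**Assumption 1 (Switching penalties).** The costs are symmetric, satisfy the triangle inequality, and have $c[n,n]=0$. Distinct networks may have switching cost zero. Switching takes no time.

We do not impose the inequality in [1] that favors switching through the idle network. The systems in Section III do not satisfy it.

### B. User Setting

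There are $I$ users. Mobility and access rights determine the set $\mathcal N[i,t]\ni0$ of networks available to user $i$ in slot $t$. A *system* is a tuple $(I,N,T,c)$, and its *size* is $S=I+N+T$. An *input* specifies all availabilities and capacities.

An *online algorithm* knows the system and sees the input of slot $t$ before making that slot's selections. It may be randomized. The input is fixed independently of its random choices.

### C. Network-Time Route as Action

**Definition 1 (Feasible route).** A feasible route of user $i$ is a sequence $\boldsymbol r_i=(n_i^1,\dots,n_i^T)$ with $n_i^t\in\mathcal N[i,t]$. Users start idle, so $n_i^0=0$. The switching cost of the route is $C(\boldsymbol r_i)=\sum_t c[n_i^{t-1},n_i^t]$.

### D. Utility Function

Each occupied network divides its capacity among its users. A user's utility $U_i$ is its total throughput minus its switching cost. However the capacity is divided, the social welfare of a route profile $\boldsymbol r$ is $\mathbb W(\boldsymbol r)=B(\boldsymbol r)-C(\boldsymbol r)$, where

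$$
B(\boldsymbol r)=\sum_{n,t}\mu[n,t]\,\mathbf 1\{n_i^t=n\text{ for some }i\},
\qquad C(\boldsymbol r)=\sum_i C(\boldsymbol r_i).
$$

**Definition 2 (Competitive algorithm).** An online algorithm is $(\alpha,K)$-competitive in a system if, for every input and every feasible profile $\boldsymbol r$, its welfare satisfies

$$
\mathbb E[\mathbb W]\ge\alpha B(\boldsymbol r)-K\bigl(C(\boldsymbol r)+c_{\max}\bigr).\tag{1}
$$

We call $K\ge0$ the *switching overhead*.

## III. Centralized Network Allocation

Without switching costs, a controller can optimize each slot by bipartite matching. We show that even when the clairvoyant switching cost is a vanishing fraction of the throughput, an online controller can lose nearly a $1/e$ fraction of the welfare.

The idea is easiest to see with two populations. The positions of a large population store the values of a polynomial. The positions of a small population store its restrictions to lines. The two avoid congestion when their values agree. A clairvoyant controller writes the correct polynomial once. An online controller learns one new value at a time, and must repeatedly rewrite much of the large population to maintain agreement. Nesting many populations produces the constant $1-1/e$.

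We draw on the covering gadgets of [4], [5] and on local list decoding of Reed–Muller codes [10].

### A. Construction

Fix integers $L\ge2$ and $m>d\ge1$, and $\gamma\in(0,1)$ with $1/\gamma$ an integer. By Bertrand's postulate, there is a prime $p$ with $2d/\gamma^3<p\le4d/\gamma^3$. Let $\mathbb F$ be the field of order $p$.

Put $k=\binom md$, and let $z_1,\dots,z_k\in\{0,1\}^m$ be the vectors with exactly $d$ ones. For $a_1,\dots,a_k\in\mathbb F$, the polynomial

$$
f(X)=\sum_{j=1}^k a_j\prod_{h:\,z_{j,h}=1}X_h\tag{2}
$$

has degree at most $d$ and satisfies $f(z_j)=a_j$.

*1) Networks:* A *label* is a tuple $(P_1,\dots,P_{L-1},y)$. Here $y\in\mathbb F$ is its *value*, and each $P_h$ is a univariate polynomial over $\mathbb F$ of degree at most $d$ with $P_h(0)=0$. The labels form an additive group $G$ of order $Q=p^{d(L-1)+1}$.

For every $g\in G$, create a *domain* consisting of two networks: an always available *anchor* of capacity $0$, and an access point (AP) of capacity $1/2$. Switching within a domain is free. Every other switch costs $1$ and is called a *move*. Equivalently, a domain is one network with which a user may stay associated while receiving no signal.

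*2) Users:* For $\ell=1,\dots,L$, a *level-$\ell$ team* is a tuple

$$
v=(w_1,\dots,w_{\ell-1},x,b),\qquad w_h,x\in\mathbb F^m,\quad b\in\{1,\dots,(kp^m)^{L-\ell}\}.
$$

There are $V_\ell=p^{mL}k^{L-\ell}$ such teams. Team $v$ has one user $(v,u)$ for each $u\in G$. When this user is in domain $g$, it *carries* the label $u-g$.

*3) Time:* The horizon has $T=p^{mL}k^L$ slots and forms a single $0$-phase. For $\ell=1,\dots,L$, split each $(\ell-1)$-phase into $k$ consecutive $\ell$-phases of length $V_\ell$. Give each of these phases an independent uniform *secret* in $\mathbb F$.

For a given slot, let $s_\ell$ be the secret of its $\ell$-phase, and let $j_\ell$ be the position of that phase within its $(\ell-1)$-phase. Let $f_\ell$ be the polynomial (2) formed from the secrets of all $k$ of the $\ell$-phases in that $(\ell-1)$-phase. Thus $f_\ell(z_{j_\ell})=s_\ell$.

*4) Availabilities:* In each slot and for each $\ell$, make the following fresh independent draws:

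- a uniform direction $w_\ell\in\mathbb F^m$ and a uniform $\tau_\ell\in\mathbb F\setminus\{0\}$;
- a uniform index $b_\ell\in\{1,\dots,(kp^m)^{L-\ell}\}$;
- a set $H_\ell\subseteq\mathbb F$ containing each element independently with probability $1/(L-\ell+1)$.

The *active team* at level $\ell$ is

$$
v_\ell=(w_1,\dots,w_{\ell-1},\,z_{j_\ell}+\tau_\ell w_\ell,\,b_\ell).
$$

It is uniform among the level-$\ell$ teams. A label *passes at level $\ell$* if

$$
y\in H_\ell\quad\text{and}\quad s_h+P_h(\tau_h)\notin H_h\ \text{ for all }h<\ell.\tag{3}
$$

The AP of domain $g$ is available to user $(v,u)$ exactly when $v=v_\ell$ for some $\ell$ and $u-g$ passes at level $\ell$. In particular, a slot's availabilities involve only the secrets of phases containing that slot.

### B. Limit of Online Control

Let $B^*=QT/2$ be the total capacity over the horizon.

**Lemma 1.** Every realization of the input has a feasible profile $\boldsymbol r^*$ with $B(\boldsymbol r^*)=B^*$ and $C(\boldsymbol r^*)\le 2LB^*/k$.

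**Lemma 2.** Every online algorithm, even one that knows the input distribution, satisfies

$$
\mathbb E[\mathbb W]\le\Bigl(1-(1-1/L)^L+L(L+2)\gamma\Bigr)B^*.
$$

Appendices A and B prove these lemmas. Appendix C combines them into our main theorem.

**Theorem 1.** Fix $\alpha>1-1/e$. There are constants $a\ge1$ and $b>0$ such that, for all integers $m>d\ge1$, some system of size at most $(2d)^{am}$ forces every $(\alpha,K)$-competitive algorithm to have

$$
K\ge b\binom md.
$$

The system satisfies Assumption 1 with costs in $\{0,1\}$. The bound holds even when the capacities are constant and known. The networks and their costs depend only on $\alpha$ and $d$.

Taking $m=2d$ gives $K\ge S^{\Omega(1/\log\log S)}$. Holding $d$ fixed gives a *fixed set of networks* on which $K=\Omega(\log^dS)$ as the population and horizon grow.

## IV. Distributed Network Selection

We now approach $1-1/e$ from below. As in [1], users report selection probabilities and the operator returns congestion statistics. Fix $\varepsilon\in(0,1/2)$.

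### A. Private Priority Classes

Let $M=\lceil1/\varepsilon\rceil$. At the outset, each user $i$ draws an independent uniform class $q_i\in\{1,\dots,M\}$, hidden from the other users. Order the pairs $(q,i)$ lexicographically by $\prec$. Each network gives its capacity to the attached user with the smallest pair $(q_i,i)$.

These classes play the role of the random colors of Streeter *et al.* [11]. The scheduling rule affects individual utilities, but not the welfare of a given profile.

### B. Smoothed Route Scores

We need a rule for a single decision maker. Let it have $X\ge2$ states, including an always available initial state $0$. Its costs $c$ satisfy Assumption 1 and have maximum $\bar c>0$. Each slot reveals the available states and a reward vector $\rho_t\ge0$.

*1) Tree costs:* Consider a rooted tree whose leaves are the states. Its internal nodes have labels $\Delta_v>0$ that do not increase away from the root. For $n\ne n'$, let $\hat c[n,n']$ be the label of their lowest common ancestor, and let $\hat c[n,n]=0$.

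Fakcharoenphol *et al.* [12] showed that, for any metric on $X$ points, one can efficiently sample such a tree that never decreases a distance and increases each distance by a factor $O(\log X)$ in expectation. Apply this after adding $\eta=\bar c/(IT)$ to the cost of every distinct pair. Cap the labels at $\bar c+\eta$, round them up to the form $2^j\eta$, and merge adjacent nodes with equal labels. We obtain

$$
\hat c\ge c,\qquad \mathbb E\,\hat c[n,n']\le O(\log X)\Bigl(c[n,n']+\frac{\bar c}{IT}\Bigr).\tag{4}
$$

The root label satisfies $\Delta\le4\bar c$, and the depth is at most $D=3+\lceil\log_2(IT)\rceil$. Set

$$
\Lambda=4D/\varepsilon,\qquad \lambda_v=\Lambda\Delta_v,\qquad
\kappa=\Lambda\ln(ITX),\qquad \xi=\Lambda\Delta/I.
$$

*2) Selection probabilities:* Given scores $\phi(n)\in\mathbb R\cup\{-\infty\}$, not all $-\infty$, put $\Psi_n=\phi(n)$ at the leaves and

$$
\Psi_v=\lambda_v\ln\sum_{u\text{ child of }v}e^{\Psi_u/\lambda_v}.
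$$

Write $\Psi(\phi)$ for the value at the root. Walk down from the root, stepping from $v$ to $u$ with probability $e^{(\Psi_u-\Psi_v)/\lambda_v}$. Let $\pi(\phi)$ be the distribution of the final leaf. On the finite coordinates, $\Psi$ is convex and nondecreasing, and its gradient is $\pi$. Also, $\Psi_v$ is at least every score below $v$.

*3) Score update:* Initially $\phi_0(0)=0$, and all other scores are $-\infty$. In slot $t$, compute

$$
\phi'_t(n)=\max_{n'}\{\phi_{t-1}(n')-\kappa\hat c[n',n]\},\qquad
\phi_t(n)=\begin{cases}\phi'_t(n)+\rho_t(n),&n\text{ available},\\-\infty,&\text{otherwise}.\end{cases}\tag{5}
$$

The distribution $\pi_t=\pi(\phi_t)$ is supported on available states.

The scores are a reward version of the work function [13]. Their smoothing follows ideas from metrical task systems [14], [15]. We need to bound movement by the reward *actually collected*, so we give a direct proof in Appendix D. Let $\operatorname{EM}(\pi,\pi')$ be the least expected $\hat c$-cost of a coupling of $\pi$ and $\pi'$.

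**Lemma 3.** Let $R=\sum_t\langle\rho_t,\pi_t\rangle$. For every sequence of available states $y_1,\dots,y_T$, with $y_0=0$,

$$
R\ge\sum_t\rho_t(y_t)-\kappa\sum_t\hat c[y_{t-1},y_t]-\xi.\tag{6}
$$

Moreover,

$$
\sum_t\operatorname{EM}(\pi_{t-1},\pi_t)\le\frac\varepsilon2(R+\xi).\tag{7}
$$

### C. Algorithm Design

The states are now the networks, so $X=N+1$ and $\bar c=c_{\max}$. Each user runs (5) for all $M$ classes, but follows only its own.

**Algorithm 1: Online network selection for user $i$.**

1. Obtain the tree, draw $q_i$, and initialize $M$ score vectors.
2. In slot $t$, upon receiving $\rho_{i,q,t}$, update score vector $q$ by (5), using $\mathcal N[i,t]$. Report the resulting distribution $\pi_{i,q,t}$.
3. Take a least-cost coupling of $\pi_{i,q_i,t-1}$ and $\pi_{i,q_i,t}$. Using private randomness, sample $n_i^t$ from it conditionally on $n_i^{t-1}$.

**Algorithm 2: Congestion statistics at the operator.**

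1. Sample and publish the tree.
2. In slot $t$, process the pairs $(q,i)$ in increasing order. Send user $i$ the following vector and collect its report:

$$
\rho_{i,q,t}(n)=\mu[n,t]\prod_{j\ne i}\Bigl(1-\frac1M\sum_{q':\,(q',j)\prec(q,i)}\pi_{j,q',t}(n)\Bigr).\tag{8}
$$

Each slot requires $IM$ score updates and $I$ transportation problems on $N+1$ points. This takes polynomially many arithmetic operations, including exponentials and logarithms.

**Theorem 2.** Under Assumption 1, Algorithms 1 and 2 have the following properties for some $K=O(\varepsilon^{-1}\log^3S)$.

(a) They are $(1-1/e-\varepsilon,K)$-competitive.

(b) For every input, user $i$, class $q$, and feasible route $\boldsymbol y$ of that user,

$$
\mathbb E[U_i\mid q_i=q]\ge(1-\varepsilon)F_{i,q}(\boldsymbol y)-K\bigl(C(\boldsymbol y)+c_{\max}/I\bigr).
$$

Here $F_{i,q}(\boldsymbol y)$ is the expected throughput that the user would receive in class $q$ by following $\boldsymbol y$, with all reports and all other routes unchanged.

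The proof is in Appendix E. Part (b) concerns deviations in the route. We do not claim that truthful reporting is incentive compatible.

## V. Performance Comparison

Let $K_\alpha(S)$ be the infimum of the overheads $K$ for which every system of size at most $S$ satisfying Assumption 1 has an $(\alpha,K)$-competitive algorithm. Centralization and unlimited computation are allowed.

**Theorem 3.** For fixed $\alpha$ and $S\to\infty$, the following bounds hold.

| Throughput fraction | Lower bound on $K_\alpha(S)$ | Upper bound on $K_\alpha(S)$ |
|---|---|---|
| $0<\alpha<1-1/e$ | $\Omega(\log S)$ | $O(\log^3S)$ |
| $1-1/e<\alpha<1$ | $S^{\Omega(1/\log\log S)}$ | $O(S^2\log^3S)$ |

The first upper bound is attained by the distributed algorithm. The second uses an exponential-time controller.

The construction also applies to the chasing problem of [7]. There, an algorithm receives a monotone submodular function and an attainable target in each step. It must choose a feasible set whose expected value is at least $\alpha$ times the target. Its recourse is the total size of the symmetric differences between consecutive sets. This is compared with the least recourse needed to meet all targets in full.

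**Corollary 1.** Fix $\alpha>1-1/e$. Every randomized $\alpha$-approximate algorithm for chasing coverage objectives under partition constraints, on ground sets of size at most $n$, has competitive recourse at least $n^{\Omega(1/\log\log n)}$. This holds with explicitly given objectives and unlimited computation.

Appendix F proves both statements.

## VI. Conclusions and Future Work

We determined the throughput fraction attainable with polylogarithmic switching overhead, for worst-case availabilities, metric costs, and zero switching time. Distributed selection approaches $1-1/e$, and no controller exceeds it by a constant. The obstacle is the cost of repeatedly reorganizing users as information arrives.

The overhead at exactly $1-1/e$ remains open, as does the possibility of a polynomial lower bound above it. Our lower bound does not address independent mobility, planar coverage, or equal switching costs between all pairs of networks, where central control may help more. Positive switching times are another natural extension.

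## Appendix

### A. Proof of Lemma 1

For a level-$\ell$ team $v=(w_1,\dots,w_{\ell-1},x,b)$, define its *true label* $a^*(v)$ by

$$
y=f_\ell(x),\qquad P_h(\tau)=f_h(z_{j_h}+\tau w_h)-s_h\quad(h<\ell),
$$

and $P_h=0$ for $h\ge\ell$. Place user $(v,u)$ in domain $u-a^*(v)$. It uses the AP when available and the anchor otherwise. Every domain then contains one member of every team, carrying that team's true label.

In a given slot, write $y_h=f_h(z_{j_h}+\tau_hw_h)$. Since $H_L=\mathbb F$, there is a smallest $\ell$ with $y_\ell\in H_\ell$. The true label of $v_\ell$ satisfies (3). Hence every AP is used in every slot.

A level-$\ell$ true label is constant throughout each $(\ell-1)$-phase. Each of the $QV_\ell$ users at this level therefore moves at most $k^{\ell-1}$ times, including its initial move. Each level costs at most $QT/k=2B^*/k$. ∎

### B. Proof of Lemma 2

By conditioning on its random choices, assume that the algorithm is deterministic. Its cost $C$ is its number of moves.

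Fix a slot $t$ and a domain $g$. Let $A_\ell$ be the set of labels carried by those members of the active team $v_\ell$ who were in $g$ at the end of slot $t-1$. Call $g$ *ready* if, for some $\ell$, a label in $A_\ell$ passes at level $\ell$.

If the AP of $g$ is used in slot $t$, then either $g$ is ready or a user moves into $g$ in that slot. Therefore

$$
B\le\frac12\Bigl(C+\sum_t\#\{\text{domains ready in slot }t\}\Bigr).\tag{9}
$$

From now on, choose $g$ uniformly and independently of everything else. Each team has $Q$ members and there are $Q$ domains, so $\mathbb E|A_\ell|\le1$.

A *match at level $h$* occurs if some label in some $A_\ell$, with $\ell>h$, has $s_h+P_h(\tau_h)$ equal to the value of a label in $A_h$.

**Step 1: Readiness without a match.** Condition on everything except the sets $H_1,\dots,H_L$ of slot $t$. This fixes all $A_\ell$ and determines whether a match occurs. Each label in $A_\ell$ passes with probability

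$$
\frac1{L-\ell+1}\prod_{h<\ell}\frac{L-h}{L-h+1}=\frac1L.
$$

Suppose there is no match. Then no field element is required to be inside $H_h$ by one label and outside $H_h$ by another. After complementing the appropriate membership indicators, all the passing events are increasing functions of independent bits.

Harris's inequality [16] states that decreasing events in independent bits are positively correlated. Applying it repeatedly, no label passes with probability at least $(1-1/L)^{\sum_\ell|A_\ell|}$. Since $\mathbb E\sum_\ell|A_\ell|\le L$, Jensen's inequality gives

$$
\Pr[g\text{ ready}]\le1-(1-1/L)^L+\sum_h\Pr[\text{match at level }h].\tag{10}
$$

**Step 2: Recent moves.** Fix $h$. Take a *snapshot* of all positions just before the current $h$-phase begins. For a level-$h$ team $v$, let $A^\circ(v)$ be the set of labels carried by its members in domain $g$ in the snapshot. Let $C_h(t)$ count the moves of level-$h$ users during the whole $h$-phase containing $t$.

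If $A_h\not\subseteq A^\circ(v_h)$, then a member of $v_h$ moved after the snapshot and is in $g$ at the end of slot $t-1$. Each user who has moved accounts for at most one team-domain pair. The pair $(v_h,g)$ is uniform among $QV_h$ pairs and independent of the earlier slots. Hence

$$
\Pr[A_h\not\subseteq A^\circ(v_h)]\le\frac{\mathbb E\,C_h(t)}{QV_h}.\tag{11}
$$

**Step 3: The snapshot is compatible with few secrets.** Fix the snapshot, $g$, and $w_1,\dots,w_h$. For $\tau\ne0$, let $\nu(\tau,y)$ be the fraction of indices $b$ for which

$$
A^\circ(w_1,\dots,w_{h-1},z_{j_h}+\tau w_h,b)
$$

contains a label of value $y$. Put

$$
\sigma=\frac1{p-1}\sum_{\tau\ne0}\sum_y\nu(\tau,y).
$$

Averaging over $g$ gives $\mathbb E\sigma\le1$.

Call a univariate polynomial $P$ of degree at most $d$ *popular* if

$$
\frac1{p-1}\sum_{\tau\ne0}\nu(\tau,P(\tau))\ge\gamma.
$$

Suppose there are $J=2/\gamma^2$ distinct popular polynomials. Give each point $(\tau,y)$ mass $\nu(\tau,y)/(p-1)$. The graph of each popular polynomial has mass at least $\gamma$. Two graphs share at most $d$ points, of total mass at most $d/(p-1)\le\gamma^3/2$. Inclusion-exclusion gives

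$$
\sigma\ge J\gamma-\frac{J^2}{2}\cdot\frac{\gamma^3}{2}=\frac1\gamma.
$$

Thus there are fewer than $J$ popular polynomials whenever $\sigma<1/\gamma$.

Let $E_h$ be the event that $\sigma\ge1/\gamma$ or that $s_h=P(0)$ for some popular $P$. The secret $s_h$ does not affect any availability before the current $h$-phase. It is therefore uniform and independent of the snapshot, $g$, and $w_1,\dots,w_h$. By Markov's inequality,

$$
\Pr[E_h]\le\gamma+J/p\le2\gamma.\tag{12}
$$

**Step 4: Matches are unlikely.** Condition on $g$, all secrets, all earlier slots, and all draws of slot $t$ except $\tau_h$ and $b_h$. This determines $E_h$. It also determines $A_\ell$ for every $\ell>h$, because $v_\ell$ involves neither $\tau_h$ nor $b_h$.

For any label in such an $A_\ell$, the polynomial $s_h+P_h$ has constant term $s_h$. Outside $E_h$, it is not popular. Its value at $\tau_h$ therefore occurs as a label value in $A^\circ(v_h)$ with probability less than $\gamma$.

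Take a union bound over these labels, whose expected number is at most $L$. Together with (11) and (12), this yields

$$
\Pr[\text{match at level }h]\le(L+2)\gamma+\frac{\mathbb E\,C_h(t)}{QV_h}.\tag{13}
$$

**Step 5: Summation.** An $h$-phase has $V_h$ slots, so $\sum_{t,h}C_h(t)/V_h=C$. Put $\beta=1-(1-1/L)^L+L(L+2)\gamma$. By (10) and (13), the expected number of ready domain-slot pairs is at most $\beta QT+\mathbb E C$. Substitution in (9) gives

$$
\mathbb E B\le\beta B^*+\mathbb E C.\qquad∎
$$

### C. Proof of Theorem 1

Write $\alpha=1-1/e+2\varepsilon$. Choose $L$, and then $\gamma$, so that the factor in Lemma 2 is at most $\alpha-\varepsilon$. Both choices depend only on $\alpha$.

We have $N=2Q\le2p^{dL}$, $T\le(2p)^{mL}$, and $I\le QT$. Since $p\le4d/\gamma^3$, the size is at most $(2d)^{am}$ for a constant $a=a(\alpha)\ge1$. The networks and costs do not depend on $m$.

Apply (1) to the profile of Lemma 1 and average over the construction. Since $c_{\max}=1\le2B^*/k$,

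$$
(\alpha-\varepsilon)B^*\ge\alpha B^*-\frac{2(L+1)K}{k}B^*.
$$

Thus $K\ge\varepsilon k/(2L+2)$. ∎

### D. Proof of Lemma 3

**Step 1: Movement is bounded by the change in $\Psi$.** We claim that, whenever $\phi\le\tilde\phi$ coordinatewise,

$$
\operatorname{EM}\bigl(\pi(\phi),\pi(\tilde\phi)\bigr)\le\frac D\Lambda\bigl(\Psi(\tilde\phi)-\Psi(\phi)\bigr).\tag{14}
$$

First suppose that all scores are finite, and follow $\phi+s(\tilde\phi-\phi)$ for $0\le s\le1$. Let $a_v=d\Psi_v/ds\ge0$. This is the conditional mean of $\tilde\phi-\phi$ at the final leaf, given that the walk visits $v$.

The probability $\pi(u\mid v)$ of stepping to child $u$ has derivative $\pi(u\mid v)(a_u-a_v)/\lambda_v$. The step distribution therefore changes in total variation at rate

$$
\sum_u\pi(u\mid v)\frac{(a_u-a_v)^+}{\lambda_v}\le\frac{a_v}{\lambda_v}.
$$

Couple the walks for nearby values of $s$ so that they stay together as long as possible. Separation at $v$ costs $\Delta_v$. Since each leaf has at most $D$ ancestors, the distribution moves in $\operatorname{EM}$ at rate at most

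$$
\sum_{v\text{ internal}}\Pr[\text{visit }v]\,\frac{\Delta_va_v}{\lambda_v}
\le\frac D\Lambda\frac{d\Psi}{ds}.
$$

Integration proves (14). Scores equal to $-\infty$ follow by taking limits.

**Step 2: The maximization in (5) adds little.** We have $\phi'_t\ge\phi_{t-1}$. Raise the scores from $\phi_{t-1}$ to $\phi'_t$ one at a time. If the score of $n$ rises, then $\phi'_t(n)=\phi_{t-1}(n')-\kappa\Delta_v$ for some $n'\ne n$, where $v$ is their lowest common ancestor.

For an internal node $u$, put $Z_u=e^{\Psi_u/\lambda_u}$. An internal child $u'$ contributes $Z_{u'}^{\lambda_{u'}/\lambda_u}$ to $Z_u$. The exponent is at most one, so this power is subadditive. By induction upward, raising the score of $n$ increases $Z_u$ by at most $e^{\phi'_t(n)/\lambda_u}$ at each ancestor $u$.

Before the increase, $Z_v\ge e^{\phi_{t-1}(n')/\lambda_v}$. Hence $Z_v$ grows by a factor of at most $1+e^{-\kappa/\Lambda}$, and $\Psi_v$ grows by at most $\Lambda\Delta e^{-\kappa/\Lambda}$. The root value grows by no more. Over all states and slots, these increases total at most $TX\Lambda\Delta e^{-\kappa/\Lambda}=\xi$.

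**Step 3: Accounting.** Split each update into three monotone operations: form $\phi'_t$, set the unavailable scores to $-\infty$, and add the rewards. The second operation cannot increase $\Psi$. By convexity, the third increases it by at most $\langle\rho_t,\pi_t\rangle$. All increases of $\Psi$ therefore sum to at most $R+\xi$.

Initially $\Psi=0$. The score of state $0$ stays nonnegative, so finally $\Psi\ge0$. Thus the decreases also sum to at most $R+\xi$. Applying (14) to every operation proves (7), because $2D/\Lambda=\varepsilon/2$.

Finally, induction in (5) gives

$$
\sum_t\rho_t(y_t)-\kappa\sum_t\hat c[y_{t-1},y_t]\le\phi_T(y_T)\le\Psi(\phi_T)\le R+\xi,
$$

which is (6). ∎

### E. Proof of Theorem 2

Fix the input and the tree. All reported distributions are then deterministic, and the class-route pairs of different users are independent. Given $q_i=q$, user $i$ has distribution $\pi_{i,q,t}$ in slot $t$. Consequently, (8) is exactly its expected throughput from selecting $n$.

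Let $R_{i,q}=\sum_t\langle\rho_{i,q,t},\pi_{i,q,t}\rangle$, and write $\hat C$ for switching costs measured in the tree.

*(a)* Let $B_q$ be the expected total capacity of the network-time points occupied by users of class at most $q$. Then $B_0=0$ and

$$
B_q-B_{q-1}=\frac1M\sum_iR_{i,q}.
$$

The quantity $\rho_{i,q,t}(n)$ is at least $\mu[n,t]$ times the probability that no user of class at most $q$ occupies $(n,t)$. Fix a comparison profile $\boldsymbol r$, with selections $y_i^t$. Counting one user at each point occupied by $\boldsymbol r$ gives

$$
\sum_{i,t}\rho_{i,q,t}(y_i^t)\ge B(\boldsymbol r)-B_q.
$$

Put $\Gamma=B(\boldsymbol r)-\kappa\hat C(\boldsymbol r)-I\xi$. Summing (6) over the users gives $M(B_q-B_{q-1})\ge\Gamma-B_q$, or

$$
(1+1/M)(\Gamma-B_q)\le\Gamma-B_{q-1}.
$$

Hence $B_M\ge\theta\Gamma$, where $\theta=1-(1+1/M)^{-M}$. Since $(1+1/M)^{M+1}\ge e$, we have $1-1/e-\varepsilon/2\le\theta\le1$.

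By (7) and $c\le\hat c$, the expected switching cost is at most $(\varepsilon/2)(B_M+I\xi)$. Therefore, conditionally on the tree,

$$
\mathbb E[\mathbb W]\ge(1-1/e-\varepsilon)B(\boldsymbol r)-\kappa\hat C(\boldsymbol r)-2I\xi.
$$

Now average over the tree. By (4), $\mathbb E\hat C(\boldsymbol r)\le O(\log S)(C(\boldsymbol r)+c_{\max})$. Also, $I\xi\le4\Lambda c_{\max}$ and $\kappa=O(\varepsilon^{-1}\log^2S)$. This proves (a).

*(b)* Given the tree and $q_i=q$, inequalities (6) and (7) bound the expected utility below by

$$
(1-\varepsilon/2)\sum_t\rho_{i,q,t}(y_t)-\kappa\hat C(\boldsymbol y)-2\xi.
$$

The sum has expectation $F_{i,q}(\boldsymbol y)$. The claim follows from $\mathbb E\hat C(\boldsymbol y)\le O(\log S)(C(\boldsymbol y)+c_{\max}/I)$ and $\xi\le4\Lambda c_{\max}/I$. ∎

### F. Proofs of Theorem 3 and Corollary 1

*Below the threshold.* The upper bound is Theorem 2. For the lower bound, take one user and one network of capacity $1/2$, with $c[0,1]=1$. Make the network available independently with probability $1/2$ in each slot. An online connection costs $1$ and lasts at most two slots in expectation. Hence every online algorithm has $\mathbb E[\mathbb W]\le0$.

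Form $\lfloor T/h\rfloor$ disjoint blocks of length $h=\lfloor\frac12\log_2T\rfloor$. The expected number of fully available blocks is $Z=\lfloor T/h\rfloor2^{-h}$, which is at least $1$ for large $T$. A clairvoyant user earns $h/2$ and pays at most $2$ per such block. Averaging (1) gives $0\ge\alpha Zh/2-K(2Z+1)$, so $K\ge\alpha h/6$.

*Above the threshold.* For the lower bound, apply Theorem 1 with

$$
d=\Bigl\lfloor\frac{\ln S}{2a\ln\ln S}\Bigr\rfloor,\qquad m=2d.
$$

For large $S$, the system has size at most $S$, and $K\ge b2^d$.

For the upper bound, let the controller run (5) on the joint state space $\mathcal N^I$, moving by least-cost couplings. Its switching cost is the sum of the users' costs, and its reward is the slot throughput. Here $X=(N+1)^I$ and $\bar c=Ic_{\max}$. Lemma 3 gives expected welfare of at least

$$
(1-\varepsilon)B(\boldsymbol r)-\kappa\hat C(\boldsymbol r)-2\xi
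$$

for each tree. We have $\kappa=O(\varepsilon^{-1}I\log^2S)$ and $\xi\le4\Lambda c_{\max}$. By (4), $\mathbb E\hat C(\boldsymbol r)\le O(I\log S)(C(\boldsymbol r)+c_{\max})$. Thus $K=O(\varepsilon^{-1}I^2\log^3S)$. Choosing $\varepsilon\le1-\alpha$ completes the proof of Theorem 3.

*Chasing.* Use the construction and parameters of Appendix C. The ground set consists of the $IQ\le S^2$ user-domain pairs. A feasible set contains at most one pair per user. The objective counts the domains whose AP is available to a user assigned there. This is a coverage function, and we set its target to $Q$.

By Lemma 1, all targets can be met with recourse at most $4LB^*/k$. An $\alpha$-approximate chasing algorithm induces a network selection algorithm with $\mathbb E B\ge\alpha B^*$. Lemma 2 then forces $\mathbb E C\ge\varepsilon B^*$. Its recourse is at least $C$, so its competitive recourse is at least $\varepsilon k/(4L)$. The preceding choice of $d$ and $m$, with $S=\lfloor\sqrt n\rfloor$, proves the corollary. ∎
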